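# Linear-Time and Asymptotically Optimal Prediction on a Labeled Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that sequentially predicts all node labels of any $n$-node tree in total time $O(n)$, spending $O(\log\log n)$ time on each step in the worst case. It handles any number of classes and does not need to know the cutsize. Its mistake bound is always within a constant factor of the minimax bound for the given tree, and this factor tends to one as the minimax number of mistakes per cut edge grows. The second-order term of the mistake bound is attained on some trees. The time per step is optimal on every tree of polylogarithmic degree. These results improve both the mistake bound and the running time of the TREEOPT algorithm of Cesa-Bianchi, Gentile and Vitale.

## 1 Introduction

Web pages, proteins and members of a social network all come with links, and linked items tend to belong to the same class. Online node classification is a worst-case model of how a learner can exploit this tendency. The learner sees the graph, an adversary selects the nodes one at a time, and each label is disclosed only after the learner has guessed it. The difficulty of a labeling is measured by its *cutsize*, the number of edges joining different classes. Since the graphs are large, running time matters as much as the number of mistakes.

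Trees are the central case, because a general graph can be replaced by a random spanning tree. Let $\mathrm{OPT}(T,K)$ be the best mistake bound that a deterministic learner can guarantee on a tree $T$ when the cutsize is at most $K$. Cesa-Bianchi, Gentile and Vitale [6] proved that their algorithm TREEOPT makes $O(\mathrm{OPT}(T,K))$ mistakes on binary labels, in total time
$$O\big(\min\{K,n_f\}K+n\log D_T\big).$$
Here $n$ is the number of nodes, $D_T$ is the diameter, and $n_f$ counts the nodes of degree at least three. This time bound can be quadratic in $n$. The constant in the mistake bound is unspecified, and we show in Section 4.1 that it is at least two even asymptotically.

Our main contribution is an algorithm, TREESPLIT, that improves both guarantees and works with any set of labels. It runs in total time $O(n)$. Without knowing $K$, it makes at most
$$\mathrm{OPT}(T,K)+\min\{K,n_f\}\log_2\frac{\mathrm{OPT}(T,K)}{K}+24K \tag{1}$$
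mistakes on every tree (Theorems 7 and 9). This is never more than $25\,\mathrm{OPT}(T,K)$, and it is $(1+o(1))\,\mathrm{OPT}(T,K)$ whenever $\mathrm{OPT}(T,K)/K\to\infty$. After linear preprocessing, no step takes more than $O(\log\log n)$ time. On any tree of polylogarithmic degree, no deterministic algorithm has a smaller order of worst-case step time, even if it may lose a polylogarithmic factor in mistakes (Theorem 11).

The analysis also gives a formula for the minimax bound. For a parameter $h_K$ that can be read off the tree in linear time,
$$K\log_2 h_K-2K\;\le\;\mathrm{OPT}(T,K)\;\le\;K\log_2 h_K+K\log_2\log_2(h_K+4)+20K .$$
The left side is tight up to $O(K)$ on lines. The right side is tight up to $O(K+\log\log h_K)$ on complete trees of large degree (Theorem 4).

TREEOPT maintains minimum-cut estimates at the branching nodes, and one new label can change many of them. We do without these estimates. After a mistake, TREESPLIT simply attributes the observed label to the closest node in the part of the tree explored so far. At most $K$ of these attributions are wrong, so each line of the tree becomes a binary search with a few lies. A slightly biased bisection rule handles the lies with a constant number of local changes per mistake.

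### 1.1 Related work

Herbster, Lever and Pontil [13] flatten the tree into a line and apply the nearest neighbor rule, obtaining $2K\log_2(n/K)+O(K)$ mistakes. The WTA algorithm [7] extends this method to weighted trees and runs in constant amortized time. Flattening discards the shape of the tree, and these guarantees can exceed $\mathrm{OPT}(T,K)$ by a factor of order $\log n$.

Two later algorithms match TREEOPT's constant-factor optimality on unweighted trees. One is Shazoo [20], which also handles weights. The other is the zero-temperature predictor of Herbster, Pasteris and Ghosh [14], which also handles general graphs. Both have quadratic worst-case time bounds. For lines with binary labels and even $K$, Daga and Ramu [9] recently determined the minimax bound exactly, with a learner taking logarithmic time per step. We are not aware of an earlier algorithm for general trees that is optimal up to constants in linear time.

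Several of our ingredients have precedents. Theorem 2 uses the disjoint-lines adversary of [6], and predicting a node through its closest explored node is also done by TREEOPT. Search with lies was analyzed by Rivest et al. [18] using Berlekamp's binomial weights [4], and it has been applied to online learning in [5, 8]. Lemma 3 applies the weight-balancing argument of [18] to a comparison version of the pathological liar game [10]. Our bisection rule treats a long run of equal outcomes as a retraction, an idea similar to the rubber method for feedback coding [1]. Lemma 10 combines van Emde Boas trees [19] with table lookup in the style of [12] and the standard device of relabeling the smaller half. Theorem 11 rests on the predecessor lower bound of Pătraşcu and Thorup [17].

### 1.2 Preliminaries

Logarithms are in base two. Let $T$ be a tree with $n\ge2$ nodes, and let $Y$ be a set of at least two labels. A labeling $\boldsymbol y$ gives each node $v$ a label $y_v\in Y$. Following [6], an edge whose endpoints have different labels is a **$\phi$-edge**, so the cutsize is the number of $\phi$-edges.

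The learner knows $T$. In each step it receives a node not presented before, predicts its label, and then observes that label. For $1\le K<n$, let $m(A,T,\le K)$ be the largest number of mistakes of algorithm $A$ over all presentation orders and all labelings of cutsize at most $K$, constant labelings included. Then
$$\mathrm{OPT}(T,K)=\min_A m(A,T,\le K),$$
where $A$ ranges over deterministic algorithms, which may depend on $K$. Our lower bounds use two labels, so they hold for every $Y$. Running times refer to a RAM with the usual arithmetic on $\Theta(\log n)$-bit words, where a label fits in a word.

Root $T$ at any node. A **vertical line** is a path from a node to one of its descendants. The **height** of a node is the distance to its farthest descendant. Let $\nu_i$ be the number of non-root nodes of height $i$, and for $k\ge1$ define
$$N_k=\sum_{i\ge0}\min\{k,\nu_i\},\qquad h_k=\frac{N_k}{k}.$$
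The next lemma says that $N_k$ is the largest number of edges that $k$ vertical lines can cover. All lemmas are proven in the appendix.

**Lemma 1**

*(a) The union of at most $k$ vertical lines has at most $N_k$ edges.*

*(b) Some family of at most $k$ edge-disjoint vertical lines has exactly $N_k$ edges.*

*(c) $N_k$ is nondecreasing, $h_k$ is nonincreasing, and $1\le h_k\le\min\{D_T,n/k\}$ for $k<n$.*

*(d) $N_1,\dots,N_n$ can be computed in time $O(n)$.*

## 2 Lower bounds

In this section the labels are $\pm1$ and the root is labeled $+1$, so a labeling is determined by its $\phi$-edges. The adversary contradicts the learner's predictions and places the $\phi$-edges as it goes. Against a deterministic learner, this is equivalent to fixing the final labeling in advance. Our first bound holds on every tree.

**Theorem 2** *Let $1\le K<n$ and $q=\lfloor\log(h_K+3)\rfloor-1$. Then*
$$\mathrm{OPT}(T,K)\ge Kq\ge K\max\{1,\ \log h_K-2\}.$$

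**Proof:** The second inequality follows from $h_K\ge1$. Let $\ell=2^q-1$, so that $2\ell-1\le h_K$. Cut the lines of Lemma 1(b) into pieces of exactly $\ell$ edges. At most $K(\ell-1)$ of their $Kh_K$ edges are left over, so there are at least $K$ pieces. Keep $K$ of them, and put no $\phi$-edge elsewhere.

Process the pieces by nondecreasing depth of their top nodes. When a piece $a_0,\dots,a_\ell$ with top $a_0$ is reached, every edge above $a_0$ has been decided, so $y_{a_0}$ is fixed. None of $a_1,\dots,a_\ell$ has been presented.

Consider the $2^q$ candidates $x\in\{1,\dots,\ell+1\}$. Candidate $x\le\ell$ makes $\{a_{x-1},a_x\}$ the only $\phi$-edge of the piece, and candidate $\ell+1$ leaves the piece without one. Then $y_{a_j}\ne y_{a_0}$ exactly when $x\le j$. Bisecting the candidates and contradicting each prediction forces $q$ mistakes on the piece. ∎

In a tree with many branches, the adversary can ask about $a_j$ indirectly, by presenting the end of a line hanging from $a_j$. It may later declare the answer a lie by placing a $\phi$-edge on that line. The learner then has to locate this edge too. The next lemma measures the gain.

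**Lemma 3** *Let $p\ge12$ be an integer, $f\in\{1,2\}$, and $Q=p+\lfloor f\log p\rfloor-6$. One can adaptively ask $Q$ questions of the form "is $x\le j$?", with $0\le j\le2^p$, so that for any answers some $x\in\{1,\dots,2^p\}$ contradicts at most $f$ of them.*

**Theorem 4** *Let $K\ge1$ and $D\ge2^{24}$, and let $T$ be the complete $b$-ary tree of depth $D$, where $b\ge KD$. Then $h_K=D$ and*
$$\mathrm{OPT}(T,K)\ge K\log D+(K-1)\log\log D-14K .$$

**Proof:** We have $\nu_i\ge K$ for $i<D$ and $\nu_i=0$ otherwise, so $h_K=D$. Let $p=\lfloor\log D\rfloor\ge24$.

A *fresh* line starts at the root or at a node of an earlier line, and descends through a child that lies on no earlier line. The adversary uses only fresh lines, and puts no $\phi$-edge outside them.

The adversary plays $K$ *tasks*, each spending one $\phi$-edge. They are divided into $\lceil K/p\rceil$ groups of at most $p$ tasks. Consider a group whose tasks are $1,\dots,g$, played in this order. The children of task $i$ are those among $2i,2i+1$ that do not exceed $g$. Let $f_i$ be their number, and set
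$$p_i=p-1-\lfloor\log g\rfloor+\lfloor\log i\rfloor\ \ge\ p/2\ \ge\ 12 .$$

Task $i$ is played on a line $a_0,\dots,a_{2^{p_i}}$ that must contain exactly one $\phi$-edge $\{a_{x-1},a_x\}$. We maintain the following property. When the task starts, the label of the top node $a_0$ is fixed, and the path from the root to any presented node contains all the edges of the line or none. Thus every $x$ is consistent with the past. Task 1 uses a fresh line from the root.

If $f_i=0$, bisection on the internal nodes of the line forces $p_i$ mistakes.

If $f_i\ge1$, the adversary asks the questions of Lemma 3 with parameters $p_i$ and $f_i$. To ask whether $x\le j$, it takes a fresh line of $2^{p_i+1}$ edges from $a_j$, presents its bottom node, and contradicts the prediction. The answer counts as "yes" when the revealed label differs from $y_{a_0}$. At the end the adversary fixes an $x$ that contradicts at most $f_i$ answers. A line carrying a correct answer receives no $\phi$-edge. A line carrying a wrong answer receives exactly one, which makes its revealed label correct, and is assigned to a child task. Any remaining child task is assigned a fresh line of the same length from $a_0$. No line is started from a non-top node of a child's line before that child is played, so the property is maintained.

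All these lines exist. Their lengths double from parent to child and never exceed $2^{p-1}$, so every depth is below $2^p\le D$. Fewer than $KD$ lines are used, so a fresh child is always available.

Task $i$ forces at least $p_i+f_i(\log p-1)-7$ mistakes. With $\delta=\lfloor\log g\rfloor$ we have
$$\sum_i f_i=g-1,\qquad \sum_i\big(\delta-\lfloor\log i\rfloor\big)=\sum_{r=1}^{\delta}r\,2^{\delta-r}\le2g .$$
Hence the group forces at least $g(p+\log p-11)-\log p$ mistakes. Summing over at most $K/p+1$ groups gives at least $Kp+(K-1)\log p-12K$. Finally, $p\ge\log D-1$ and $\log p\ge\log\log D-1$. ∎

## 3 The tree algorithm

TREESPLIT changes its state only after a mistake. Its **explored subtree** $U$ consists of the root and the paths from the root to the nodes mispredicted so far. The **anchor** of a node $v$ is its deepest ancestor in $U$, which is $v$ itself if $v\in U$.

The nodes of $U$ are partitioned into **cells**, each storing a label. There are two kinds of cells.

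- A **pin** is a single node.
- An **arm** is written $(a_0;a_1,\dots,a_d)$, where $d\ge1$ and $a_0,\dots,a_d$ is a vertical line read upward or downward. Its members are $a_1,\dots,a_d$. The node $a_0$ is its **origin** and is not a member. Its edges are the $d$ edges $\{a_{i-1},a_i\}$. An arm also stores an integer **credit** $c\ge0$.

The label of an arm is the one that was attributed to its origin. The credit limits how many more times that label can be contradicted inside the arm before it is abandoned. Define
$$\gamma_c=\frac{2^{c+1}}{2^{c+1}-1},\qquad \theta_c=\frac{2^c-1}{2^{c+1}-1}.$$
Then $1<\gamma_c\le2$ and $0=\theta_0\le\theta_c<1/2$. Moreover,
$$1-\theta_c=\gamma_c/2,\qquad\text{and}\qquad \theta_c\,\gamma_{c-1}=\gamma_c/2\quad\text{for }c\ge1. \tag{2}$$
The largest credit used at the $t$-th mistake is
$$R_t=\lceil\log L_t\rceil+4,\qquad\text{where}\quad L_t=\log(h_t+4)\ge2 .$$
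Both sequences are nonincreasing and depend only on the rooted tree.

> **Algorithm TREESPLIT**
>
> Initially $U$ contains only the root, which is a pin with an arbitrary label.
>
> Given a node $v$, find its anchor $s$ and predict the label stored in the cell of $s$. If the prediction is correct, do nothing. If this is the $t$-th mistake:
>
> 1. **If** $s=a_j$ is a member of an arm $(a_0;a_1,\dots,a_d)$ with label $z$ and credit $c$, set $c'=\min\{c,R_t\}$ and $u=\lfloor\theta_{c'}\,j\rfloor$. Replace the arm by the following arms, omitting any that has no members:
>    - the **stub** $(a_0;a_1,\dots,a_u)$, with label $z$ and credit $c'-1$;
>    - the **backward arm** $(a_j;a_{j-1},\dots,a_{u+1})$, with label $y_v$ and credit $R_t$;
>    - the **forward arm** $(a_j;a_{j+1},\dots,a_d)$, with label $y_v$ and credit $0$.
> 2. Make $s$ a pin, if it is not one already, and set its label to $y_v$.
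> 3. **If** $v\ne s$, add the path $v=b_0,b_1,\dots,b_r=s$ to $U$ and make $v$ a pin with label $y_v$. If $r\ge2$, create the arm $(b_0;b_1,\dots,b_{r-1})$ with label $y_v$ and credit $0$.

In rule 1 we say that the arm is **hit**, and we call the new arms its **parts**. Note that $0\le u\le j-1$. If $c'=0$ the stub is empty, so credits are never negative.

Three properties follow directly from the rules.

- **(P1)** The root is a pin, and a pin remains a pin.
- **(P2)** Every member of an arm has exactly one child in $U$. This holds when the node enters $U$, and later paths are attached only to pins.
- **(P3)** The edges of a hit arm, other than $\{a_u,a_{u+1}\}$, are partitioned among its parts.

## 4 Mistake bound analysis

Fix a labeling of cutsize at most $K$ and a presentation order. An arm is **sound** if its stored label is the true label of its origin, and **unsound** otherwise. A mistake on a node $v$ with anchor $s$ is of exactly one of four types:

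- **misleading**, if $y_v\ne y_s$;
- a **pin mistake**, if $y_v=y_s$ and $s$ is a pin;
- a **repair**, if $y_v=y_s$ and $s$ lies in an unsound arm;
- **regular**, if $y_v=y_s$ and $s$ lies in a sound arm.

The first three types are counted directly, and they produce the second-order term. Regular mistakes produce the leading term, and we count them with a potential.

**Lemma 5** *There are at most $K$ misleading mistakes, at most $K+1$ pin mistakes, and at most $K-1+\min\{K,n_f\}(R_K+2)$ repairs.*

Let $A$ be an arm with credit $c$ and $d$ edges, of which $k$ are $\phi$-edges. Put $g(A)=\log\gamma_c$ if $A$ is sound and $g(A)=1$ otherwise, so that $0<g(A)\le1$. The **potential** of $A$ is $\Psi(A)=0$ if $k=0$, and
$$\Psi(A)=\log\binom dk+g(A)+4k-3\qquad\text{if }k\ge1 .$$
Potentials are nonnegative. The potential of an arm does not change between its creation and the moment it is hit.

**Lemma 6** *Suppose the $t$-th mistake hits $A$. Let $\Delta$ be $\Psi(A)$ minus the sum of the potentials of the parts of $A$. Then $\Delta\ge-1$. If the mistake is a repair, then $\Delta\ge0$. If it is regular, then $\Delta\ge1-\frac1{8L_t}$.*

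We can now prove the mistake bound.

**Theorem 7** *For every tree $T$, every label set, and every $1\le K<n$,*
$$m(\mathrm{TREESPLIT},T,\le K)\le K\log h_K+\min\{K,n_f\}\log\log(h_K+4)+20K .$$
*The right side is at most the quantity (1), which is at most $25\,\mathrm{OPT}(T,K)$.*

**Proof:** Let $M$ be the number of mistakes, and write $h=h_K$ and $L=L_K$. For the first claim we may assume $M>K$.

The total potential starts at zero. Apart from hits, it changes only when rule 3 creates an arm containing a $\phi$-edge. These arms are edge-disjoint vertical lines, so there are at most $K$ of them. Let the $i$-th have $d_i$ edges and $k_i$ $\phi$-edges. Then $\sum_ik_i\le K$, and $\sum_id_i\le N_K$ by Lemma 1(a). Since $K\le N_K$,
$$\prod_i\binom{d_i}{k_i}\le\sum_{k=0}^K\binom{N_K}{k}\le(eh)^K .$$
Rule 3 therefore adds at most $K\log(eh)+4K\le K\log h+6K$ to the potential over the whole run.

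The final potential is nonnegative, at most $K$ hits are misleading, and $L_t\ge L_M$ for $t\le M$. By Lemma 6, the number of regular mistakes is at most
$$K\log h+7K+\frac{M}{8L_M}.$$
Adding the bounds of Lemma 5 and using $R_K+2\le\log L+7$ gives
$$M\le K\log h+\min\{K,n_f\}\log L+17K+\frac{M}{8L_M}. \tag{3}$$

It remains to bound the last term. Let $x=M/K>1$. We have $\log h\le L$, $\log L\le L-1$ and $L_M\ge2$, so (3) gives
$$x\le2L+16+x/16 .$$
From $N_M\ge N_K$ we get $h_M\ge h/x$, and hence $L\le L_M+\log x$. Using $2\log x\le x/8+7$, we obtain
$$\tfrac{13}{16}\,x\le2L_M+23\le13.5\,L_M .$$
Thus $x\le17L_M$, and the last term of (3) is at most $3K$. This proves the first claim.

For the second, take $q\ge1$ as in Theorem 2. Then $\log h\le q+2$ and $\log(h+4)\le q+3\le4q$. So the bound is at most
$$Kq+\min\{K,n_f\}\log q+24K .$$
Since $q\le\mathrm{OPT}(T,K)/K$, this is at most (1). Finally, $\xi+\log\xi+24\le25\xi$ for $\xi=\mathrm{OPT}(T,K)/K\ge1$. ∎

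By Theorem 4, the coefficient one of the term $K\log\log h_K$ cannot be lowered in any bound of this form that holds for all trees and all $K$. On trees with $n_f=O\big(K/\log\log(h_K+4)\big)$, TREESPLIT is within an additive $O(K)$ of the optimum.

### 4.1 Comparison to TREEOPT and the Halving algorithm

The leading constant one could not have come from a finer analysis of the two algorithms studied in [6]. HALVING predicts by a majority vote of the consistent labelings of minimum cutsize. For TREEOPT we only need its behavior on a *spider*, a tree formed by lines, called legs, that share one endpoint, called the center.

Suppose the center is unrevealed and at least three legs contain revealed nodes. TREEOPT estimates the center by a majority vote of the innermost revealed labels of these legs. If this estimate disagrees with the innermost revealed label of a leg, then on the nodes in between it follows whichever of the two is closer.

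**Theorem 8** *Let $K,q\ge2$, and let $T$ be the spider with $2K+1$ legs of $2^q-1$ edges each. Both TREEOPT and HALVING can be forced to make $(2K-1)(q-1)$ mistakes with cutsize $K$. TREESPLIT, rooted at the center, makes at most $Kq+\log(q+2)+20K$ mistakes.*

**Proof:** The last claim is Theorem 7 with $h_K=2^q-1$ and $n_f=1$.

For the first, reveal $K$ leaves as $+1$ and $K-1$ leaves as $-1$. On each negative leg, for $r=q,q-1,\dots,2$, present the node at distance $2^{r-1}-1$ from the center and label it $-1$. When this node is presented, the innermost revealed node of its leg is at distance $2^r-1$ from the center.

The presented node is closer to the center, whose estimate is $+1$, so TREEOPT errs. Every minimum-cut labeling gives the center $+1$ and cuts exactly one of these $2^r-1$ edges, independently of the other legs. A majority of the choices, namely $2^{r-1}$, give the presented node $+1$. So HALVING errs too.

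Now reveal the last two leaves as $-1$. This reverses the majority at the center, and the same procedure with opposite signs forces $q-1$ mistakes on each positive leg. All answers agree with the labeling that is $+1$ exactly on the non-center nodes of the $K$ positive legs, whose cutsize is $K$. ∎

As $q\to\infty$, both algorithms are thus off by a factor of at least $2-1/K$, whereas the factor for TREESPLIT tends to one.

## 5 Efficient implementation

A mistake creates a constant number of cells, and each cell is described by its endpoints. The only nontrivial task is to find the anchor and its cell.

**Theorem 9** *TREESPLIT can be implemented deterministically in space $O(n)$ so that preprocessing takes time $O(n)$, each step takes time $O(\log\log n)$ in the worst case, and all $n$ steps together take time $O(n)$.*

We use the following data structure. The predecessor and successor of $x$ in a set are its largest element $\le x$ and its smallest element $\ge x$.

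**Lemma 10** *After $O(n)$ preprocessing, a subset of $\{1,\dots,n\}$ can be maintained in space $O(n)$ under insertions, predecessor queries and successor queries. Each operation takes time $O(\log\log n)$, and any $r$ operations take time $O(n+r)$.*

**Proof of Theorem 9:** Identify the nodes with their preorder numbers and compute their depths. In linear time, build structures that answer lowest common ancestor queries [2] and level ancestor queries [3] in constant time.

The number $R_t-4$ is the least integer $r$ with $t\,2^{2^r}\ge N_t+4t$. It is nonincreasing in $t$, and the integers involved have $O(\log n)$ bits. By Lemma 1(d), all the $R_t$ can be computed in one linear sweep.

Let $B$ be the set containing the deepest member of each cell, kept in the structure of Lemma 10. The description of a cell is stored at that member. For an arm it consists of $a_0$, $a_d$, the label and the credit.

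**Finding the anchor.** Every leaf of $U$ is in $B$. Hence a node is in $U$ exactly when its subtree meets $B$, and the anchor $s$ of $v$ is the deepest ancestor of $v$ with this property. The subtree of $s$ is a preorder interval containing $v$, so it contains the predecessor or the successor of $v$ in $B$. Therefore $s$ is the deeper of the lowest common ancestors of $v$ with these two nodes, ignoring one that does not exist.

**Finding its cell.** Let $b$ be the deepest member of the cell of $s$. By (P2), every node of $U$ in the subtree of $s$ lies on the path from $s$ to $b$ or descends from $b$. The nodes of that path other than $b$ are not in $B$. So $b$ is the successor of $s$ in $B$.

**Updating.** The index $j$ is a difference of depths, and $u$ is obtained by one integer division. The endpoints of the new cells are found by level ancestor queries at $b$ or at $v$. The deepest member of a hit arm remains the deepest member of some cell, so $B$ undergoes only insertions.

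Each step thus takes constant time plus a constant number of operations on $B$. The theorem follows from Lemma 10. ∎

The total time is optimal, since $n$ predictions must be made. The time per step is optimal as well. We show this in the cell-probe model, where the entire state of the learner between steps is held in memory words of $\Theta(\log n)$ bits, and only memory accesses are charged. Preprocessing of $T$ is unrestricted.

**Theorem 11** *Fix $\kappa\ge1$, and let $T$ be any $n$-node tree of maximum degree at most $\log^\kappa n$. Let $A$ be a deterministic algorithm for binary labels such that $m(A,T,\le K)\le\mathrm{OPT}(T,K)\log^\kappa n$ for all $K$. Then $A$ makes $\Omega(\log\log n)$ memory accesses in some step of some run.*

Some restriction on the tree is needed, since on a star constant time is enough.

The proof reduces from the *colored predecessor problem*. There one stores a set $X$ of $\ell$-bit keys, each colored $\pm1$, and a query asks for the color of the predecessor in $X$ of a given $\ell$-bit integer. We use the following case of the bound of Pătraşcu and Thorup [17, Eq. (1) and Section 1.3.2]:

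> If $|X|=2^{\lfloor\ell/3\rfloor}$, words have $w$ bits with $\ell\le w=O(\ell)$, and the structure occupies $|X|\,\ell^{O(1)}$ words, then every deterministic, possibly nonuniform, query algorithm makes $\Omega(\log\ell)$ probes in the worst case.

The next lemma embeds this problem in a tree.

**Lemma 12** *The nodes of a tree of maximum degree $d$ can be ordered as $v_0,\dots,v_{n-1}$ so that at most $d(1+\log n)$ edges leave any prefix of the order.*

**Proof of Theorem 11:** Suppose every step makes at most $\tau$ accesses. We may assume that $\tau\le\log n$ and that $n$ is large. Let $\ell=\lfloor\log n\rfloor$, and let $X$ be a colored set of $2^{\lfloor\ell/3\rfloor}$ keys.

Using the order of Lemma 12, label $v_i$ with the color of the predecessor of $i$ in $X$, or with $+1$ if there is none. Each $\phi$-edge leaves the prefix $\{v_i:i<x\}$ for some $x\in X$. So the cutsize is at most $|X|\,\ell^{O(1)}$. By Theorem 7, $\mathrm{OPT}(T,K)=O(K\log n)$. Hence $A$ makes at most $|X|\,\ell^{O(1)}$ mistakes on this labeling.

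As in the usual passage from mistake bounds to exact learning [15], keep presenting a new node that $A$ would mispredict, for as long as one exists. This stops after $|X|\,\ell^{O(1)}$ steps. In the resulting state, $A$ would be correct on whichever unpresented node came next.

We turn this state into a static structure, following [17, Section 1.3.4]. Build two dictionaries with linear space and constant worst-case lookup time [11]. The first holds the presented nodes and their labels. The second holds the address and final content of each word written since preprocessing. Together they occupy $|X|\,\ell^{O(1)}$ words.

To answer query $i$, look up $v_i$ in the first dictionary. If it is absent, simulate the prediction of $A$ on $v_i$. Writes made during the simulation are remembered by the query algorithm. Any other word is looked up in the second dictionary. If it is not there, it still has its content from preprocessing, which depends only on $T$ and is built into the query algorithm.

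This answers every query with $O(\tau+1)$ probes. Therefore $\tau=\Omega(\log\ell)=\Omega(\log\log n)$. ∎

## 6 Application to labeled graph prediction

Let $G$ be a connected graph on $n$ nodes with a nonconstant labeling $\boldsymbol y$. As proposed in [6], draw a uniform spanning tree $T$ of $G$, independently of $\boldsymbol y$, and predict on $T$. By Kirchhoff's theorem, an edge belongs to $T$ with probability equal to its effective resistance [16]. So the expected cutsize of $T$ is the sum $\Phi_R$ of the effective resistances of the $\phi$-edges of $G$.

**Corollary 13** *For any label set and any presentation order, the expected number of mistakes of TREESPLIT on a uniform spanning tree of $G$ is at most*
$$\Phi_R\Big(\log\frac n{\Phi_R}+\log\log\Big(\frac n{\Phi_R}+4\Big)+20\Big).$$
*Once the tree is drawn, the total running time is $O(n)$.*

**Proof:** The function $F(\xi)=\log\xi+\log\log(\xi+4)+20$ is increasing and concave. If $T$ has cutsize $K$, then $K\ge1$, and Theorem 7 with Lemma 1(c) bounds the mistakes by $K\,F(n/K)$. This expression is concave in $K$, being the perspective of a concave function. Jensen's inequality gives the mistake bound, and Theorem 9 gives the time. ∎

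The corresponding bound in [6] is $O(\Phi_R\log n)$. Flattening the random tree as in [7, 13] gives $2\Phi_R\log(n/\Phi_R)+O(\Phi_R)$. Corollary 13 halves the leading term of this last bound and keeps its linear running time.

## 7 Further research

Three questions remain open here. First, when $h_K$ is bounded, our guarantee is optimal only up to a constant factor. We do not know whether a linear-time algorithm can come within a factor $1+\varepsilon$ in that regime.

Second, the term $K\log\log h_K$ is present in $\mathrm{OPT}(T,K)$ for some trees and absent for others. Determining the minimax bound of every tree up to $O(K)$ therefore requires a finer parameter than $h_K$.

Third, our results concern deterministic learners. It would be interesting to attain the optimal leading constant for randomized learners in linear time.

## A Proofs

**Proof of Lemma 1:** Identify each edge with its lower endpoint. A vertical line has at most one edge of each height. So $k$ lines cover at most $\min\{k,\nu_i\}$ edges of height $i$, which proves (a).

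For (b) we use the long-path decomposition [3]. Link each non-root internal node to one child of largest height. This partitions the non-root nodes into chains, and the heights in a chain of $r$ nodes are $0,\dots,r-1$. Thus exactly $\nu_i$ chains have more than $i$ nodes, and the $k$ longest chains (all of them, if there are fewer) contain $\sum_i\min\{k,\nu_i\}$ nodes. Their parent edges form the required lines.

For (c), each term $\min\{k,\nu_i\}$ is nondecreasing in $k$, and becomes nonincreasing when divided by $k$. Since $\sum_i\nu_i=n-1$, we have $\min\{k,n-1\}\le N_k\le n-1$. Part (b) gives $N_k\le kD_T$.

For (d), one traversal gives all the $\nu_i$. With $N_0=0$, the differences $N_k-N_{k-1}=|\{i:\nu_i\ge k\}|$ are suffix sums of their histogram. ∎

**Proof of Lemma 3:** Let $V(r,i)=\sum_{j=0}^{i}\binom rj$, which is zero for $i<0$. When $r$ questions remain, give weight $V(r,f-i)$ to a candidate that has contradicted $i$ answers. Let $W_r$ be the total weight.

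Fix $r\ge1$, and let $W^+(j)$ and $W^-(j)$ be the total weights after the answers "yes" and "no" to the question "is $x\le j$?". The identity $V(r,i)=V(r-1,i)+V(r-1,i-1)$ gives
$$W^+(j)+W^-(j)=W_r,\qquad W^+(0)\le W_r/2\le W^+(2^p).$$
Increasing $j$ by one affects one candidate, and raises $W^+(j)$ by at most $\max_{i\le2}\binom{r-1}{i}\le r^2$. So some $j$ has $|W^+(j)-W_r/2|\le r^2/2$. Asking this question guarantees $W_{r-1}\ge(W_r-r^2)/2$ for either answer. Therefore
$$W_0\ge2^{-Q}W_Q-\sum_{r\ge1}r^22^{-r}=2^{p-Q}\,V(Q,f)-6 .$$
Now $2^{p-Q}\ge64\,p^{-f}$. Also $Q\ge p/2$, so $V(Q,f)\ge Q^f/2\ge p^f/8$. Hence $W_0\ge2$, and some candidate has contradicted at most $f$ answers. ∎

**Proof of Lemma 5:** In a misleading mistake, the path from $v$ to $s$ contains a $\phi$-edge. This edge enters $U$ in that step, so there are at most $K$ such mistakes.

If a misleading mistake hits an arm, then $s$ has a parent by (P1), a child in $U$ by (P2), and a further child leading to $v$. So $s$ has degree at least three, and it is a pin from then on. Hence at most $\min\{K,n_f\}$ misleading mistakes hit arms.

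Call a pin *wrong* if it stores a label other than its true one. Initially at most one pin is wrong. Only a misleading mistake can increase the number of wrong pins, and by at most one. Each pin mistake decreases this number by one. So there are at most $K+1$ pin mistakes.

Arms created by rule 3 are sound. A stub is sound exactly when the hit arm was. A backward or forward arm is unsound exactly when the mistake creating it is misleading. So the unsound arms form sequences, each starting with the backward or forward arm of a misleading hit and continuing through successive stubs.

A sequence starting with a forward arm is hit at most once, because credit zero leaves no stub. In a sequence starting with a backward arm, consider the hits by mistakes numbered $t\ge K$. The first has $c'\le R_t\le R_K$. Each later one has a strictly smaller $c'$, and always $c'\ge0$. So there are at most $R_K+1$ such hits. Counting the first $K-1$ mistakes separately gives the bound on repairs. ∎

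**Proof of Lemma 6:** Use the notation of rule 1, and let $k$ be the number of $\phi$-edges of $A$. In a regular mistake we have $y_{a_0}=z\ne y_v=y_{a_j}$, so one of the first $j$ edges of $A$ is a $\phi$-edge. Thus if $k=0$, the mistake is not regular and $\Delta=0$. Assume from now on that $k\ge1$.

Let $r$ parts contain $\phi$-edges, the $i$-th having $d_i$ edges and $k_i$ $\phi$-edges. Let $\delta=1$ if $\{a_u,a_{u+1}\}$ is a $\phi$-edge, and $\delta=0$ otherwise. By (P3), $\sum_ik_i=k-\delta$.

Choosing $k_i$ edges in each of these parts, and adding $\{a_u,a_{u+1}\}$ if $\delta=1$, produces distinct $k$-subsets of the edges of $A$. Hence $\prod_i\binom{d_i}{k_i}\le\binom dk$. Since $0<g\le1$,
$$\Delta\ge(4k-3)-\big(r+4(k-\delta)-3r\big)=4\delta+2r-3 .$$
This is at least $1$ if $\delta=1$ or $r\ge2$, and then all three claims hold.

Otherwise, all $k$ $\phi$-edges lie in one part $A'$, which has $d'\le d$ edges. Since $\binom dk/\binom{d'}k\ge d/d'$,
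$$\Delta\ge\log(d/d')+g(A)-g(A'). \tag{4}$$
This is always at least $-1$. In a repair we have $g(A)=1$, so it is at least $0$.

In a regular mistake, $A'$ contains one of the first $j$ edges. So $A'$ is the stub or the backward arm, and it is sound. Let $c''$ be its credit and write $R=R_t$.

- If $A'$ is the stub, then $c'\ge1$, $d'\le\theta_{c'}d$ and $c''=c'-1$. By (2), $d'\gamma_{c''}\le d\,\gamma_{c'}/2$.
- If $A'$ is the backward arm, then $d'=j-1-u\le(1-\theta_{c'})j$ and $c''=R$. By (2), $d'\gamma_{c''}\le d\,\gamma_{c'}\gamma_R/2$.

Since $c'\in\{c,R\}$, we have $\gamma_{c'}\le\gamma_c\gamma_R$. In both cases, therefore, $d'\gamma_{c''}\le d\,\gamma_c\gamma_R^2/2$, and (4) gives $\Delta\ge1-2\log\gamma_R$. Finally,
$$\log\gamma_R=-\log\big(1-2^{-R-1}\big)\le2^{-R}\le\frac1{16L_t}. \qquad∎$$

**Proof of Lemma 10:** Let $\beta=\lceil\frac12\log n\rceil$. Divide the universe into blocks of $\beta^2$ consecutive integers, numbered $1,\dots,H$ with $H=\lceil n/\beta^2\rceil$. Represent a block by $\beta$ bit vectors of length $\beta$, plus one more vector marking the nonzero ones. With a table of the highest and lowest set bit of every $\beta$-bit vector, every operation within a block takes constant time.

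Call a block *occupied* if it is nonempty, and add occupied sentinels $0$ and $H+1$. Keep the occupied blocks in a van Emde Boas tree [19], which supports insertions and predecessor queries in worst-case time $O(\log\log n)$ and linear space.

For each two consecutive occupied blocks $p<p'$, keep a *record* storing the interval $[p,p')$, with a pointer to it from $p$. A *lookup* of $i$ returns the record whose interval contains $i$. A predecessor query not resolved inside its block $i$ is answered in constant time after a lookup of $i-1$. A successor query is answered likewise after a lookup of $i$.

Each block, including sentinel $0$, caches a pointer to a record, initially the only one. A lookup of $i$ first checks whether the cached record contains $i$. If it does not, we have a *miss*: we find the right record through the van Emde Boas tree and refresh the cache.

When block $i$ becomes occupied, look up its record $[p,p')$, insert $i$ into the van Emde Boas tree, and split the interval into $[p,i)$ and $[i,p')$. The longer interval keeps the old record, with updated endpoints, and the other gets a new record. Update the pointers from $p$ and $i$, and leave the caches unchanged.

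Every operation takes time $O(\log\log n)$. A miss at $i$ can occur only if $i$ has moved to a new record since its cache was last set. Each such move at least halves the length of the interval containing $i$. So each block has $O(\log n)$ misses. All misses and all insertions into the van Emde Boas tree together cost $O(H\log n\log\log n)=O(n)$. The remaining work is constant per operation. ∎

**Proof of Lemma 12:** Take a preorder in which a child with the largest subtree is always visited last. Consider a nonempty prefix with last node $x$. The prefix contains the ancestors of all its nodes, so an edge leaving it joins a node $u$ of the prefix to an unvisited child. Such a $u$ is either $x$ or a proper ancestor of $x$.

In the second case, the child of $u$ leading to $x$ is not the last child of $u$. Its subtree therefore has at most half as many nodes as the subtree of $u$. This can happen at most $\log n$ times on the path from the root to $x$. So there are at most $1+\log n$ choices of $u$, and each contributes at most $d$ edges. ∎
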